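# Two Projections per Bit: Exact Linearity of Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of quantized compressive learning is simplest when the quantized inner product estimate has mean proportional to the true cosine. We ask whether bounded codes can have this property when both vectors are quantized, and find a sharp threshold. Scalar quantizers cannot, even if the two sides use different quantizers and share randomness. Quantizers acting on pairs of projections can, with one bit and no extra randomness: there are two sets in the Gaussian plane whose noise correlation is exactly linear. More generally, a polynomial kernel of degree $p$ is attainable if and only if each code reads at least $2p$ projections. As the block length grows, the best slope tends to the reciprocal of Grothendieck's constant. We also determine how close scalar quantizers can come. At slope $\alpha$ their least bias is $\exp(-\alpha^{-\Theta(1/\alpha)})$, whereas uniform dithering gives $\exp(-\Theta(1/\alpha))$.

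## 1 Introduction

Quantized random projections store a vector through a few bits of each of its Gaussian projections. The inner product $\hat\rho_Q$ of two codes then stands in for the cosine $\rho$ of the two vectors. Li and Li [1] bound the generalization error of nearest neighbor and linear classifiers that use such codes. Their Theorems 4 and 5 assume, for analytical convenience, that

$$E[\hat\rho_Q]=\alpha\rho\quad\text{for some }\alpha>0. \tag{1}$$

This paper asks which quantizers, if any, satisfy (1).

Sign codes do not, since their mean is $\frac2\pi\arcsin\rho$ [5]. The known ways of obtaining (1) each give up part of the setting. One can leave one vector unquantized [2, 3, 4], or allow unbounded reconstruction values (see, e.g., [7]). Uniform dithering keeps the codes bounded but leaves a clipping bias [6].

The closest results come from Grothendieck's inequality. The original proof [8] yields (1) by multiplying a random, unbounded number of sign bits. Krivine schemes [9, 10] use a fixed number of projections, but first map the data nonlinearly into a tensor space. Naor and Regev [11] showed that these schemes approach the optimal slope, and the recent constructions [14, 15] retain the preprocessing. Related representations appear in [12, 13]. To our knowledge, it has not been asked whether a bounded number of projections of the data itself is enough.

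**Contributions.** We prove that one projection per code never suffices (Theorem 1), and that two suffice even for deterministic one-bit quantizers (Theorem 3). This gives the exact block length for every polynomial kernel (Corollary 1). With longer blocks, the guarantee of [11] holds without preprocessing (Theorem 4). For scalar quantizers, we prove doubly exponential upper and lower bounds on the least bias, which match up to the constant in the top exponent (Theorem 5).

## 2 Preliminaries

**Problem setting.** As in [1], data points are unit vectors in $\mathbb R^d$. Let $R\in\mathbb R^{d\times m}$ have i.i.d. $N(0,1)$ entries. If $\langle x,y\rangle=\rho$, then $(U,V)=(R^Tx,R^Ty)$ consists of $m$ independent standard normal pairs with correlation $\rho$. The letters $c,C,C_1,C_2$ denote positive absolute constants.

**Definition 1.** *(Scheme) A **scheme** of block length $m$ is a pair of functions $f_\omega,g_\omega:\mathbb R^m\to[-1,1]$, jointly measurable in their argument and in a random seed $\omega$ independent of $R$. It is **deterministic** if there is no seed, and **one-bit** if its values are $\pm1$. From $k$ independent blocks we form*

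$$\hat\rho_Q(x,y)=\frac1k\sum_{j=1}^k f_{\omega_j}(R_j^Tx)\,g_{\omega_j}(R_j^Ty).$$

**Definition 2.** *(Linear scheme) The **mean function** is $K(\rho)=E[f_\omega(U)g_\omega(V)]$. The scheme is **linear** with **slope** $\alpha>0$ if $K(\rho)=\alpha\rho$ on $[-1,1]$.*

Up to scaling, the quantizers of [1] are deterministic schemes with $m=1$ and $f=g$. Rounding the two sides stochastically and independently makes any scheme one-bit without changing $K$. If the $K_i$ are mean functions of block length $m$ and $\sum|\lambda_i|\le1$, then so is $\sum\lambda_iK_i$, because the seed can select $i$. For a linear one-bit scheme, $\hat\rho_Q/\alpha$ is unbiased for every $k$, with variance $(\alpha^{-2}-\rho^2)/k$.

**The role of linearity.** An increasing mean function preserves the order of neighbors. Classifiers that add up inner products need more. Let $h=\sum_ia_ix_i$ be a linear classifier in dual form, and score a test point from the codes by $\hat s(x)=\sum_ia_i\hat\rho_Q(x_i,x)$. In the spirit of [1, 16], call $Pr[\hat s(x)\,h^Tx\le0]$ the flipping probability.

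**Proposition 1.** *For a linear scheme, the flipping probability is at most $\exp\big(-k\alpha^2(h^Tx)^2/(2\|a\|_1^2)\big)$. If $K$ is not a constant multiple of $\rho$, there are $h=a_1x_1+a_2x_2$ and $x$ with $h^Tx\ne0$ whose flipping probability tends to $1$ as $k\to\infty$.*

**Grothendieck's constant.** $K_G$ is the least number such that

$$\sum_{i,j}M_{ij}\langle x_i,y_j\rangle\le K_G\max_{\sigma_i,\tau_j=\pm1}\sum_{i,j}M_{ij}\sigma_i\tau_j \tag{2}$$

for all finite real matrices $M$ and all vectors of norm at most one. It is known that $6\pi/11\le K_G<1.7823$ [9, 14].

## 3 Obstructions to a Linear Mean

We first rule out two simple approaches. Part (i) is a standard consequence of the Hermite expansion; compare [5, 12].

**Proposition 2.** *(i) No scheme with $f_\omega=g_\omega$ is linear, for any $m$.*

*(ii) Let $Q_1,Q_2$ be scalar quantizers with finitely many interval cells, applied coordinatewise. For any $m$, no function of $(Q_1(U),Q_2(V))$ is unbiased for $\rho$ on an open interval.*

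For two different scalar functions, linearity means that their Hermite expansions overlap only in degree one. Since each expansion could avoid the degrees used by the other, there is no evident algebraic obstruction. The obstruction appears at imaginary correlations.

**Theorem 1.** *The mean function of a scheme of block length $m$ extends holomorphically to the strip $|\mathrm{Re}\,z|<1$, and*

$$|K(is)|\le\Big(\frac{1+s^2}{2s}\Big)^{m/2},\qquad s>0. \tag{3}$$

*Hence, if $K$ agrees on an open interval with a polynomial of degree $p$, then $m\ge2p$. If $m=2p$, the leading coefficient has modulus at most $2^{-p}$. The same holds for $K(\rho)=E\langle F(U),G(V)\rangle$, where $F,G$ take values in the unit ball of a real separable Hilbert space.*

**Remark.** *In particular, no bounded scalar quantizers satisfy (1) once the cosines of the data fill an interval. The extension to the strip is from [10]. Here we use the growth rate along the imaginary axis.*

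## 4 Linear Quantization of Blocks

Theorem 1 leaves $m=2$ as the borderline case, with slope at most $1/2$. There is a hint that this case is special. For two projections, the flipping probability formula in [16] and [1, Eq. (8)] equals $(1-\rho)/2$. Thus $\mathrm{sign}\langle U,V\rangle$ is unbiased for $\rho$; it is the estimator of Olkin and Pratt [17]. However, it reads both projections at full precision, and we need to encode them separately.

**Theorem 2.** *There are maps $F,G$ from $\mathbb R^2$ to the unit ball of a real separable Hilbert space with $E\langle F(U),G(V)\rangle=\rho/2$ for all $\rho\in[-1,1]$. The constant $1/2$ is the largest possible.*

The coordinates of $F$ are explicit functions with odd angular frequencies, and $G$ differs from $F$ only by signs. Our main result replaces these vectors by single bits.

**Theorem 3.** *There are Borel functions $f,g:\mathbb R^2\to\{-1,1\}$ and an absolute constant $\alpha>0$ such that, for every $d$ and all unit vectors $x,y\in\mathbb R^d$,*

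$$Pr\big[f(R^Tx)=g(R^Ty)\big]=\frac{1+\alpha\langle x,y\rangle}{2},\qquad R\in\mathbb R^{d\times2}.$$

The proof has three steps. We add the angular components with Rudin–Shapiro signs, which keeps the sums bounded. A Bessel recurrence then opens long gaps in the angular spectrum without changing the mean. Finally, we round $f$ and $g$ to signs and place the two rounding errors in different gaps, where they correlate with nothing on the other side.

**Corollary 1.** *Let $P$ be a real polynomial of degree $p\ge1$. A positive multiple of $P$ is the mean function of a scheme of block length $m$ if and only if $m\ge2p$. For $P=\rho^p$, the scheme can be deterministic and one-bit.*

Necessity is Theorem 1. For sufficiency, multiply the bits of Theorem 3 over $j\le p$ disjoint pairs of coordinates to get $(\alpha\rho)^j$, and mix these schemes with signs.

**Longer blocks.** Let $\alpha_m$ be the supremum of the slopes of linear schemes of block length $m\ge2$, with seeds allowed. It is nondecreasing in $m$.

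**Theorem 4.** *We have $\frac1{2K_G}\le\alpha_2\le\frac12$ and $\alpha_4\ge\frac2{\pi K_G}$. For all $m\ge3$,*

$$\frac{m-2}{m+1}\cdot\frac1{K_G}\le\alpha_m\le\frac1{K_G}.$$

Naor and Regev [11] obtain slope $(1-O(1/m))/K_G$ by correcting the nonlinearity before projecting. In Theorem 4 the correction takes place entirely in $\mathbb R^m$.

Table 1: Infimum of $k$ times the debiased variance at $\rho=0$, over linear one-bit schemes. The nonlinear sign code has asymptotic value $\pi^2/4\approx2.47$.

| Block length | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|
| Variance | no such scheme | in $[4,\,12.8]$ | in $[2.93,\,7.9]$ | $K_G^2\in[2.93,\,3.18]$ |

**Choice of quantizer.** For exact unbiasedness with bounded codes, projections must be quantized at least in pairs. If each point serves as both query and training sample, it can store both bits $(f,g)$ for each block. Every entry of the Gram matrix is then estimated without bias.

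## 5 Nearly Linear Scalar Quantization

We return to $m=1$ and measure the unavoidable bias by

$$\varepsilon(\alpha)=\inf_{\text{schemes with }m=1}\ \sup_{|\rho|\le1}\big|K(\rho)/\alpha-\rho\big|.$$

The variance of $\hat\rho_Q/\alpha$ is at most $1/(k\alpha^2)$, so $\varepsilon(\alpha)$ describes a trade-off between bias and variance. Independent uniform dithers on $[-\lambda,\lambda]$ have $\alpha=\lambda^{-2}$ and in effect clip the projections at $\pm\lambda$. Their bias is $\exp(-\Theta(1/\alpha))$. The optimum is much smaller.

**Theorem 5.** *For all sufficiently small $\alpha>0$,*

$$\exp\big(-\alpha^{-C/\alpha}\big)\le\varepsilon(\alpha)\le\exp\big(-\alpha^{-c/\alpha}\big).$$

**Choice of quantizer.** To reach bias $\varepsilon$, uniform dithering needs $1/\alpha$ of order $\log(1/\varepsilon)$. By Theorem 5, the optimal order is

$$\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}.$$

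The scheme attaining it uses oscillating functions on several scales, and relies on the data having unit norm.

## 6 Concluding Remarks

Assumption (1) is impossible for bounded scalar quantizers, although they can approach it doubly exponentially fast. It holds exactly for a fixed pair of one-bit quantizers of the plane. These are existence results: the cells in Theorem 3 are only shown to be Borel, their slope is not optimized, and Theorem 4 uses a duality argument. We do not know the exact value of $\alpha_2$, or whether deterministic schemes can approach the slope $1/K_G$.

## A Proofs of Theorems

### A.1 Technical Lemmas

Sums over $\ell$ run over the positive odd integers, and $\chi_\ell=\sin(\ell\pi/2)$. For $m=2$, we write $(r,\theta)$ and $(r',\theta')$ for the polar coordinates of $U$ and $V$.

For a symmetric set $B\subset\mathbb Z$, let $\mathcal H_B$ be the closed span, in Gaussian $L^2(\mathbb R^2)$, of the functions $a(r)e^{in\theta}$ with $n\in B$. The law of $(U,V)$ is invariant under a common rotation. Therefore

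$$E[u(U)v(V)]=0\quad\text{if }u\in\mathcal H_B,\ v\in\mathcal H_{B'},\ B\cap B'=\emptyset. \tag{4}$$

We use these classical facts about the Bessel functions $J_\ell$ and $I_\ell$ [18], for odd $\ell,\ell'$:

$$\int_0^\infty J_\ell(t)J_{\ell'}(t)\frac{dt}t=\frac{\delta_{\ell\ell'}}{2\ell},\qquad J_\ell(t)=\frac1{2\pi}\int_0^{2\pi}\sin(t\sin\phi)\sin\ell\phi\,d\phi, \tag{5}$$

$$I_{\ell+2}(z)=I_\ell(z)-2(\ell+1)\int_0^1t^{\ell+1}I_\ell(tz)\,dt. \tag{6}$$

Identity (6) combines $2nI_n=z(I_{n-1}-I_{n+1})$ with $(z^nI_n)'=z^nI_{n-1}$.

**Lemma A1.** *For $\xi,\eta\ge0$,*

$$2E\big[J_\ell(\xi r)\cos\ell\theta\cdot J_\ell(\eta r')\cos\ell\theta'\big]=e^{-(\xi^2+\eta^2)/2}I_\ell(\rho\xi\eta), \tag{7}$$

*and the same holds with sines. If $\int_0^\infty\xi|w(\xi)|d\xi<\infty$, then*

$$\sum_\ell2\ell\chi_\ell\int_0^\infty\!\!\int_0^\infty w(\xi)w(\eta)e^{-(\xi^2+\eta^2)/2}I_\ell(\rho\xi\eta)\,d\xi d\eta=\rho\Big(\int_0^\infty\xi e^{-\xi^2/2}w(\xi)\,d\xi\Big)^2. \tag{8}$$

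*Proof.* With $n_\phi=(\cos\phi,\sin\phi)$, the Jacobi–Anger expansion gives

$$J_\ell(\xi r)e^{i\ell\theta}=\frac{i^{-\ell}}{2\pi}\int_0^{2\pi}e^{i\xi\langle U,n_\phi\rangle}e^{i\ell\phi}d\phi.$$

We also have $Ee^{i\langle a,U\rangle-i\langle b,V\rangle}=e^{-(|a|^2+|b|^2)/2+\rho\langle a,b\rangle}$ and

$$e^{z\cos\phi}=I_0(z)+2\sum_{n\ge1}I_n(z)\cos n\phi. \tag{9}$$

Hence $E[J_\ell(\xi r)J_\ell(\eta r')e^{i\ell(\theta-\theta')}]$ equals the right side of (7). The corresponding expectation with $\theta+\theta'$ vanishes by rotation invariance. This proves (7) and its sine version.

Differentiating (9) at $\phi=\pi/2$ gives $\sum_\ell2\ell\chi_\ell I_\ell(z)=z$. For real $z$, the recurrence telescopes to $\sum_\ell2\ell|I_\ell(z)|=|z|I_0(z)\le|z|e^{|z|}$. Since $\xi\eta\le(\xi^2+\eta^2)/2$, Fubini's theorem applies and gives (8). $\square$

The next lemma uses a Riesz-product type iteration, as in [20].

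**Lemma A2.** *Let $u_0$ be real and continuous on $\mathbb R^2\setminus\{0\}$ with $|u_0|<1$. Let $B\subset\mathbb Z$ be symmetric and contain arbitrarily long intervals. Then there is a Borel function $u:\mathbb R^2\to\{\pm1\}$ with $u-u_0\in\mathcal H_B$.*

*Proof.* Norms are in Gaussian $L^2$. Given a continuous $u_n$ with $|u_n|<1$, put $v=1-|u_n|$. Choose a continuous radial cutoff $0\le\zeta\le1$, supported in a compact annulus, with $\|\zeta v\|\ge\frac34\|v\|$. For large $D$, the Fejér mean $v_D$ of $v$ in $\theta$, of degree $D$, satisfies $\frac23v\le v_D\le\frac32v$ on that annulus. Set

$$u_{n+1}=u_n+\tfrac12\zeta v_D\cos N\theta.$$

Here $N>D$ is chosen so that the integers in $[N-D,N+D]$ belong to $B$ and exceed all frequencies of earlier increments.

Then $|u_{n+1}|<1$. The increments are orthogonal, lie in $\mathcal H_B$, and satisfy $\|u_{n+1}-u_n\|^2\ge\frac1{32}\|1-|u_n|\|^2$. Their squared norms sum to at most $4$, because $\|u_n-u_0\|\le2$. So $u_n$ converges in $L^2$ and $\|1-|u_n|\|\to0$. The limit equals $\pm1$ almost everywhere, and we take a Borel version. $\square$

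The last lemma is the dual form of (2), as used in [11]. We include a proof to ensure measurability.

**Lemma A3.** *Let $F,G$ be Borel maps from $\mathbb R^m$ to the unit ball of a real separable Hilbert space. For $0<\gamma<1/K_G$, the function $\gamma E\langle F(U),G(V)\rangle$ is the mean function of a scheme of block length $m$.*

*Proof.* Let $D$ be a dense sequence in the unit ball. By (2) and separation, every finite matrix $(\langle a,b\rangle/K_G)$ with $a,b\in D$ is a convex combination of rank-one sign matrices. A weak limit gives random signs $(\sigma(a),\tau(a))_{a\in D}$ with $E[\sigma(a)\tau(b)]=\langle a,b\rangle/K_G$.

Choose $\delta\in(0,1)$ with $(1-\delta)^2=\gamma K_G$. Each $a$ in the ball can be written as $\sum_{n\ge0}\delta^nd_n(a)$, with Borel maps $d_n$ into $D$. To do so, take the first point of $D$ within $\delta$ of $a$, divide the remainder by $\delta$, and repeat. Now let

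$$f=(1-\delta)\sum_n\delta^n\sigma(d_n(F)),\qquad g=(1-\delta)\sum_n\delta^n\tau(d_n(G)).\qquad\square$$

### A.2 Proof of Proposition 1

The score is an average of $k$ i.i.d. variables in $[-\|a\|_1,\|a\|_1]$, with mean $\sum_ia_iK(\langle x_i,x\rangle)$. Hoeffding's inequality gives the first claim.

For the second, choose $\rho$ with $K(\rho)\ne\rho K(1)$. Take $x_2=x$ and $\langle x_1,x\rangle=\rho$. The vectors $(\rho,1)$ and $(K(\rho),K(1))$ are linearly independent, so some $a$ has inner products $1$ and $-1$ with them. The law of large numbers finishes the proof. $\square$

### A.3 Proof of Theorem 1

For $|\rho|<1$, the density of $(U,V)$ is $p_\rho$, where

$$p_z(u,v)=\frac{1}{(2\pi)^{m}(1-z^2)^{m/2}}\exp\Big(-\frac{|u+v|^2}{4(1+z)}-\frac{|u-v|^2}{4(1-z)}\Big).$$

In the strip, $1-z^2$ and $1/(1\pm z)$ have positive real parts. So $p_z$ is holomorphic in $z$ and locally dominated by a Gaussian. Thus $K(z)=E_\omega\iint f_\omega(u)g_\omega(v)p_z(u,v)\,du\,dv$ is holomorphic, and

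$$|K(z)|\le\iint|p_z|=\Big(\frac{|1-z^2|}{1-(\mathrm{Re}\,z)^2}\Big)^{m/2}. \tag{10}$$

With $\beta=1/(1+s^2)$ and $\lambda=s\beta$,

$$p_{is}(u,v)=(2\pi)^{-m}\beta^{m/2}e^{-\beta(|u|^2+|v|^2)/2}e^{i\lambda\langle u,v\rangle}. \tag{11}$$

By Plancherel's theorem, the kernel $e^{i\lambda\langle u,v\rangle}$ has operator norm $(2\pi/\lambda)^{m/2}$ on Lebesgue $L^2$. Both $f_\omega e^{-\beta|u|^2/2}$ and $g_\omega e^{-\beta|v|^2/2}$ have squared norm at most $(\pi/\beta)^{m/2}$. Hence $|K(is)|\le(2\lambda)^{-m/2}$, which is (3). For Hilbert-valued maps, apply the operator bound to each coordinate and use Cauchy–Schwarz.

A polynomial that agrees with $K$ on an interval agrees with it on the whole strip. Letting $s\to\infty$ in (3) gives the remaining claims. $\square$

### A.4 Proof of Proposition 2

(i) We have $K(\rho)=\sum_n\rho^nE_\omega\|f_\omega^{(n)}\|^2$, where $f_\omega^{(n)}$ is the Hermite component of degree $n$. If $K=\alpha\rho$, then almost every $f_\omega$ is a linear function almost everywhere. Being bounded, it vanishes, so $\alpha=0$.

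(ii) Up to a constant, the probability of a pair of cells is a finite signed sum of terms $Pr[U_1\le a,V_1\le b]$ with $a,b$ finite. By Plackett's identity, the derivative of such a term in $\rho$ is the bivariate density $p_\rho(a,b)$. This identity extends to the strip. By (11), $|p_{is}(a,b)|\le(1+s^2)^{-1/2}$, so each cell probability is $O(\log s)$ at $is$ as $s\to\infty$. The mean of any statistic is a polynomial of degree $m$ in these probabilities. It is therefore $O(\log^ms)$ at $is$, and cannot equal $is$. $\square$

### A.5 Proof of Theorem 2

Let $w(\xi)=\sqrt2e^{-\xi^2/2}$ and $a_\ell(r)=\int_0^\infty J_\ell(\xi r)w(\xi)d\xi$. Define

$$F=\big(\sqrt{2\ell}\,a_\ell(r)(\cos\ell\theta,\sin\ell\theta)\big)_\ell,\qquad G=\big(\chi_\ell\sqrt{2\ell}\,a_\ell(r)(\cos\ell\theta,\sin\ell\theta)\big)_\ell.$$

By (5), for each $r>0$ the functions $\xi\mapsto\sqrt{2\ell}J_\ell(\xi r)$ are orthonormal in $L^2(d\xi/\xi)$. Bessel's inequality, applied to $\xi w(\xi)$, gives

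$$\|F\|^2=\|G\|^2=\sum_\ell2\ell\,a_\ell(r)^2\le\int_0^\infty\xi w(\xi)^2d\xi=1.$$

By Lemma A1, $E\langle F(U),G(V)\rangle=\rho\big(\sqrt2\int_0^\infty\xi e^{-\xi^2}d\xi\big)^2=\rho/2$. Optimality follows from Theorem 1. $\square$

### A.6 Proof of Theorem 3

**Step 1: bounded functions.** Now take $w(\xi)=\xi e^{-\xi^2/2}$. Its sine transform is the Schwartz function $q(v)=\sqrt{\pi/2}\,ve^{-v^2/2}$. By (5),

$$b_\ell(r):=\int_0^\infty J_\ell(\xi r)w(\xi)d\xi=\frac1{2\pi}\int_0^{2\pi}q(r\sin\phi)\sin\ell\phi\,d\phi.$$

With $\bar r=\max(1,r)$, we claim that

$$|b_\ell(r)|\le\frac C\ell,\qquad|b_{\ell+2}(r)-b_\ell(r)|\le C\min\Big(\frac1{\bar r^{2}},\frac{\bar r}{\ell^{3}}\Big). \tag{12}$$

The first bound holds because the total variation of $\phi\mapsto q(r\sin\phi)$ is at most twice that of $q$. For the second, write

$$b_{\ell+2}-b_\ell=\frac1\pi\int_0^{2\pi}H_r(\phi)\cos((\ell+1)\phi)\,d\phi,\qquad H_r(\phi)=\sin\phi\;q(r\sin\phi).$$

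Here $H_r=r^{-1}\tilde q(r\sin\phi)$ with $\tilde q(v)=vq(v)$. For $r\ge1$, every Schwartz function $\psi$ satisfies $\int_0^{2\pi}|\psi(r\sin\phi)|d\phi=O(1/r)$. Thus $\|H_r\|_1\le Cr^{-2}$ and $\|H_r'''\|_1\le Cr$. For $r\le1$ both norms are bounded. Integrating by parts zero or three times proves (12).

The Rudin–Shapiro signs [19] satisfy $|\sum_{j<N}s_je^{ij\theta}|\le5\sqrt N$ for all $N$ and $\theta$. Put $\epsilon_{2j+1}=s_j$. Summation by parts shows that $W_L(\theta)=\sum_{\ell\le L}\epsilon_\ell\sqrt\ell\,e^{i\ell\theta}$ has modulus at most $CL$. A second summation by parts, with (12), gives

$$\Big|\sum_{\ell\le L}\epsilon_\ell\sqrt\ell\,b_\ell(r)e^{i\ell\theta}\Big|\le C+C\sum_\ell\ell\min\Big(\frac1{\bar r^{2}},\frac{\bar r}{\ell^{3}}\Big)\le C_1,$$

uniformly in $L,r,\theta$. The series converges locally uniformly, since $b_\ell(r)=O(\ell^{-3})$ for bounded $r$. Also, $\chi_\ell\cos\ell\theta=\sin\ell(\theta+\pi/2)$. Therefore

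$$f_1=\sum_\ell\epsilon_\ell\sqrt\ell\,b_\ell(r)\cos\ell\theta,\qquad g_1=\sum_\ell\epsilon_\ell\chi_\ell\sqrt\ell\,b_\ell(r)\cos\ell\theta$$

are bounded and continuous. Let

$$M_\ell(\rho)=\int_0^\infty\!\!\int_0^\infty\xi\eta\,e^{-\xi^2-\eta^2}I_\ell(\rho\xi\eta)\,d\xi d\eta.$$

By bounded convergence, (4) and Lemma A1,

$$E[f_1(U)g_1(V)]=\frac12\sum_\ell\ell\chi_\ell M_\ell(\rho)=\frac\rho4\Big(\int_0^\infty\xi^2e^{-\xi^2}d\xi\Big)^2=\frac{\pi\rho}{64}.$$

**Step 2: opening gaps.** For $n\ge1$, let $L_n=100^n+1$ and $\Gamma_n=\{L_n+1,\dots,L_n+2n\}$. Delete from $f_1$ and $g_1$ all terms with $\ell\in\bigcup_n\Gamma_n$. By (12), the sup norms of these terms sum to at most $C\sum_nn10^{-n}<\infty$. We now restore the lost part of the mean using only the frequencies $L_n$.

By (6), $M_{\ell+2}(\rho)$ is the integral of $M_\ell(t\rho)$ against a signed measure on $[0,1]$ of total variation at most $3$. Iterating, we get a signed measure $\nu_n$ on $[0,1]$, independent of $\rho$, with

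$$\sum_{\ell\in\Gamma_n}\ell\chi_\ell M_\ell(\rho)=\int M_{L_n}(t\rho)\,\nu_n(dt),\qquad\|\nu_n\|\le2L_n\sum_{p=1}^n3^p\le3^{n+1}L_n. \tag{13}$$

Write $L=L_n$. For $t\in[0,1]$, define

$$b_{L,t}(r)=\int_0^\infty J_L(t\xi r)\,\xi e^{-(2-t^2)\xi^2/2}d\xi=\frac1{2-t^2}\,b_L\Big(\frac{tr}{\sqrt{2-t^2}}\Big).$$

Then $|b_{L,t}|\le C/L$ by (12), and (7) gives

$$2E\big[b_{L,t}(r)\cos L\theta\cdot b_L(r')\cos L\theta'\big]=M_L(t\rho).$$

For each $n$, add to the first function the term

$$\epsilon_L\chi_LL^{-1/2}\cos L\theta\int b_{L,t}(r)\,\nu_n(dt).$$

Its sup norm is at most $C3^n10^{-n}$, which is summable. By (4), it correlates only with the term of frequency $L$ in the second function. Its contribution is $\frac12\int M_L(t\rho)\nu_n(dt)$, which by (13) is exactly what was lost on $\Gamma_n$.

We obtain bounded continuous functions $f_2,g_2$ with $E[f_2(U)g_2(V)]=\pi\rho/64$ and no angular frequency in any $\pm\Gamma_n$.

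**Step 3: rounding.** Choose $A>\max(\|f_2\|_\infty,\|g_2\|_\infty)$. Let $B_0$ and $B_1$ be the unions of $\pm\Gamma_n$ over even and odd $n$, respectively. Let $B_2=\mathbb Z\setminus(B_0\cup B_1)$, so that $f_2,g_2\in\mathcal H_{B_2}$. Lemma A2 gives $\pm1$-valued functions $f,g$ with

$$f-f_2/A\in\mathcal H_{B_0},\qquad g-g_2/A\in\mathcal H_{B_1}.$$

The three sets are disjoint, so (4) yields $E[f(U)g(V)]=\pi\rho/(64A^2)$ for all $\rho\in[-1,1]$. Finally, $Pr[f(U)=g(V)]=(1+E[f(U)g(V)])/2$. $\square$

### A.7 Proof of Theorem 4

For a linear scheme and any unit vectors,

$$\alpha\sum M_{ij}\langle x_i,y_j\rangle=E\sum M_{ij}f_\omega(R^Tx_i)g_\omega(R^Ty_j)\le\max_{\sigma_i,\tau_j=\pm1}\sum M_{ij}\sigma_i\tau_j.$$

Hence $\alpha\le1/K_G$. The bounds on $\alpha_2$ follow from Theorems 1 and 2 and Lemma A3.

Let $m\ge3$ and $\mu=m/2$. As in [17], we seek an unbiased function of the two directions. Let $Y_\ell(u)$ list an orthonormal basis of real spherical harmonics of degree $\ell$, evaluated at $u/|u|$. By the addition theorem, we can scale it so that $\|Y_\ell(u)\|=1$.

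The variable $t=|U|^2/2$ has the Gamma$(\mu)$ law. Let $\Lambda_n(t)=t^{\ell/2}L_n^{(\ell+\mu-1)}(t)$, where $L_n^{(a)}$ is the Laguerre polynomial. These functions form a complete orthogonal system for that law, and the coordinates of $\Lambda_nY_\ell$ have pure Hermite degree $\ell+2n$. With $(a)_n$ the rising factorial, the standard Laguerre integrals are

$$E\Lambda_n=\frac{\Gamma(\mu+\ell/2)(\ell/2)_n}{n!\,\Gamma(\mu)},\qquad E\Lambda_n^2=\frac{\Gamma(\mu+\ell+n)}{n!\,\Gamma(\mu)}.$$

Expanding the constant function in this system gives

$$K_\ell(\rho):=E\langle Y_\ell(U),Y_\ell(V)\rangle=\sum_{n\ge0}\frac{\Gamma(\mu+\ell/2)^2(\ell/2)_n^2}{\Gamma(\mu)\,n!\,\Gamma(\mu+\ell+n)}\rho^{\ell+2n}.$$

The coefficients are nonnegative and sum to $K_\ell(1)=1$. Put

$$c_j=(2j+\mu)\frac{(1/2)_j^2\,\Gamma(\mu+j)\Gamma(\mu)}{j!\,\Gamma(\mu+j+1/2)^2},\qquad A_m=\sum_{j\ge0}c_j.$$

Log-convexity gives $(x-\frac12)\Gamma(x)^2\le\Gamma(x+\frac12)^2\le x\Gamma(x)^2$ for $x>\frac12$. Together with Gauss's summation formula, this yields

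$$c_j\le\frac{2j+\mu}{j+\mu-1/2}\cdot\frac{(1/2)_j^2}{j!\,(\mu)_j},\qquad\sum_{j\ge1}\frac{(1/2)_j^2}{j!\,(\mu)_j}=\frac{\Gamma(\mu)\Gamma(\mu-1)}{\Gamma(\mu-1/2)^2}-1\le\frac1{m-2}.$$

So $A_m\le\frac m{m-1}+\frac2{m-2}\le\frac{m+1}{m-2}$. For $m=4$, partial fractions give $A_4=\frac{32}\pi\sum_{n\ge1}\frac{n^2}{(4n^2-1)^2}=\frac\pi2$.

The coefficient of $\rho^{2N+1}$ in $\sum_j(-1)^jc_jK_{2j+1}(\rho)$ is

$$(1/2)_N^2\sum_{j=0}^N\frac{(-1)^j(2j+\mu)\Gamma(\mu+j)}{j!\,(N-j)!\,\Gamma(\mu+N+j+1)}.$$

For $N=0$ this equals $1$. For $N\ge1$ the $j$-th summand is $(T_j-T_{j+1})/N$, where $T_0=T_{N+1}=0$ and

$$T_j=\frac{(-1)^j\Gamma(\mu+j)}{(j-1)!\,(N-j)!\,\Gamma(\mu+N+j)},\qquad1\le j\le N.$$

The sum telescopes to zero. Thus the unit vectors $F=(\sqrt{c_j/A_m}\,Y_{2j+1})_j$ and $G=((-1)^j\sqrt{c_j/A_m}\,Y_{2j+1})_j$ satisfy $E\langle F(U),G(V)\rangle=\rho/A_m$. Lemma A3 gives $\alpha_m\ge1/(A_mK_G)$. $\square$

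### A.8 Proof of Theorem 5

**Lower bound.** We first improve (3) on average. Let $S\ge8$. For $\tau\in[1,2]$, let $s(\tau)\ge1$ solve $s/(1+s^2)=\tau/S$. Then $s(\tau)\in[S/4,S]$, and

$$B(\tau):=\frac{S^2}{1+s(\tau)^2}=\frac{2\tau^2}{1+\sqrt{1-4\tau^2/S^2}}\ge1.$$

The functions $B,B',B''$ are bounded uniformly in $S$. By (11), with $y=(u^2+v^2)/(2S^2)$,

$$p_{is(\tau)}(u,v)=\frac{\sqrt{B(\tau)}}{2\pi S}\,e^{-B(\tau)y}e^{i\tau uv/S}.$$

Fix a smooth probability density $\psi$ with compact support in $(1,2)$. Integrating by parts zero or two times gives

$$\Big|\int\psi(\tau)p_{is(\tau)}(u,v)\,d\tau\Big|\le\frac CS\,e^{-y/2}\Big(1+\frac{|uv|}S\Big)^{-2}.$$

Integrate over $v$ and then over $u$. For every scalar scheme we get

$$\Big|\int\psi(\tau)K(is(\tau))\,d\tau\Big|\le C\int e^{-u^2/(4S^2)}\min(1,|u|^{-1})\,du\le C_1\log S.$$

So some $s\in[S/4,S]$ has $\mathrm{Im}\,K(is)\le C_1\log S$. Take $S=16C_1\alpha^{-1}\log(1/\alpha)$. For small $\alpha$ we have $C_1\log S\le\alpha S/8$, and hence

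$$|K(is)-i\alpha s|\ge\alpha s/2. \tag{14}$$

Suppose the bias is at most $\varepsilon\in(0,1)$. On the half-strip $|\mathrm{Re}\,z|\le\frac12$, $\mathrm{Im}\,z\ge0$, let

$$G(z)=\frac{K(z)-\alpha z}{3(z+i)}.$$

There $|1-z^2|\le|z+i|^2$, so (10) gives $|G|\le1$. On the base, $|G|\le\varepsilon$. The real part of $e^{i\pi z}$ vanishes on the vertical sides and is at most $1$ throughout. Therefore $G(z)\exp(e^{i\pi z}\log\frac1\varepsilon)$ is bounded and holomorphic, with modulus at most $1$ on the boundary. By the Phragmén–Lindelöf principle, the same bound holds inside. With (14), this gives

$$\alpha/12\le|G(is)|\le\exp\big(-e^{-\pi S}\log(1/\varepsilon)\big).$$

Thus $\log(1/\varepsilon)\le e^{\pi S}\log(12/\alpha)\le\alpha^{-C/\alpha}$.

**Upper bound.** We first approximate the identity by hyperbolic sines. For large $S$, the odd triangle wave of period $4S$ that equals $u$ on $[-S,S]$ is

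$$T(u)=\sum_\ell\frac{8S\chi_\ell}{\pi^2\ell^2}\sin(t_\ell u),\qquad t_\ell=\frac{\pi\ell}{2S}.$$

Let $\kappa(u)$ be the probability density proportional to $e^{-\cosh u}$. It is entire and even. Since $\cos1>\frac12$, we have $|\kappa(u+iv)|\le Ce^{-(\cosh u)/2}$ for $|v|\le1$. Let $\hat\kappa(t)=\int\kappa(u)\cos tu\,du$. Shifting contours gives $|\hat\kappa(t)|\le Ce^{-t}$ for $t\ge0$ and, for $|v|\le1$,

$$\int\sin(tu)\kappa(u-iv)\,du=i\hat\kappa(t)\sinh tv,\qquad\int u\,\kappa(u-iv)\,du=iv.$$

Put $\beta_\ell=8S\chi_\ell\hat\kappa(t_\ell)/(\pi\ell)^2$. For $|v|\le1$,

$$\Big|\sum_\ell\beta_\ell\sinh(t_\ell v)-v\Big|=\Big|\int_{|u|>S}(T(u)-u)\kappa(u-iv)\,du\Big|\le Ce^{-e^S/8}.$$

Let $N(v)=\int_0^1\int_0^1\sinh(\xi\eta v)\,d\xi d\eta$. Substituting $v=\xi\eta\rho$ and integrating, we find

$$\Big|4\sum_\ell\beta_\ell N(t_\ell\rho)-\rho\Big|\le Ce^{-e^S/8},\qquad|\rho|\le1. \tag{15}$$

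Next we realize a multiple of $N(t\rho)$ by a scheme. Let $\varphi_a(u)=\int_0^1e^{a^2\xi^2/2}\sin(a\xi u)\,d\xi$. Since $E[\sin aU\sin bV]=e^{-(a^2+b^2)/2}\sinh(ab\rho)$, we have

$$E[\varphi_a(U)\varphi_b(V)]=N(ab\rho).$$

The bound $|\sin x|\le|x|$ and the second mean value theorem give

$$|\varphi_a(u)|\le e^{a^2/2}\min\Big(\frac{a|u|}2,\frac2{a|u|}\Big).$$

Let $n(t)=\max(0,\lfloor\log_4(1/t)\rfloor)$ and $a_j=2^j\sqrt t$ for $|j|\le n(t)$, so that $a_j^2\le1+t$. With independent uniform signs $\sigma_j$ as the seed, consider

$$\sum_j\sigma_j\varphi_{a_j}\qquad\text{and}\qquad\sum_j\sigma_j\varphi_{a_{-j}}.$$

Summing two geometric series bounds each function by $4e^{(1+t)/2}$. Their expected product is $(2n(t)+1)N(t\rho)$. Hence $N(t\rho)$ equals $16e^{1+t}/(2n(t)+1)$ times a scalar mean function.

It follows that $4\sum_\ell\beta_\ell N(t_\ell\rho)$ is a combination of scalar mean functions with total absolute weight at most

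$$CS\sum_\ell\frac1{\ell^2(2n(t_\ell)+1)}\le\frac{C_2S}{\log S}.$$

Here we used $2n(t_\ell)+1\ge c\log S$ for $\ell\le\sqrt S$, and $\sum_{\ell>\sqrt S}\ell^{-2}\le C/\sqrt S$.

Take $S=\log(1/\alpha)/(C_2\alpha)$. For small $\alpha$, the total weight is at most $1/\alpha$. So $K(\rho)=4\alpha\sum_\ell\beta_\ell N(t_\ell\rho)$ is a scalar mean function. By (15), its bias is at most $Ce^{-e^S/8}\le\exp(-\alpha^{-c/\alpha})$. $\square$
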